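# A Symmetry Proof of the Robust Price of Anarchy Formula for Misspecified Tolls in Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls computed from estimated resource costs can perform worse than their designer predicts. Chiu and Ferguson showed that a small linear program gives the exact worst-case price of anarchy in this situation. Their result covers atomic congestion games with at most $n$ agents, costs generated by finitely many non-negative basis functions, and linear local tolls whose coefficients carry a bounded relative error. In this work, we give a short, self-contained proof. We write the definition of the price of anarchy as a linear program and average over the permutations of the agents, which returns their program term for term. No constraint is relaxed, so no separate argument is needed to show that a relaxation is tight. The proof also yields a worst-case game with at most $n+1$ resources, a bound that cannot be lowered in general when $n\ge2$.

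## I. Introduction

People who share roads or communication links tend to choose what is cheapest for themselves, and the resulting congestion can be far from optimal. The *price of anarchy* (PoA) measures this loss by comparing the worst equilibrium with the best allocation. Tolls can reduce the PoA, and the best tolls that use only local information can be found by linear programming [2]. These tolls, however, depend on cost parameters that must be estimated.

Chiu and Ferguson [1] determined the effect of estimation errors. They first observed that, in a fixed game, small enough errors create no new equilibria. Their main result [1, Prop. 2] expresses the worst-case PoA over a class of games, at any relative error $\delta$, through a linear program (LP) with $O(mn^3)$ variables. Here $n$ bounds the number of agents and $m$ is the number of basis functions.

In this work, we reprove that result from one observation: *the small LP is the definition of the PoA, taken modulo renaming of the agents.* Its indices are the orbits of the symmetric group, and its single equilibrium constraint is the common value of $n$ constraints that symmetry makes identical.

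The earlier proofs of such formulas that we know establish a bound and then design a game to match it. The proof in [1] follows Paccagnan, Chandan and Marden [3]. It relaxes the $n$ equilibrium conditions to their sum, relies on [3] for the claim that nothing is lost, and outlines a matching game with $n$ resources per index. In the error-free setting, Chandan, Paccagnan and Marden [4], [5] obtain the dual LP from a generalization of Roughgarden's smoothness argument [6], and again construct a matching game. The matching games in this literature arrange resources in cycles, so the idea that symmetry equalizes the agents' incentives is already implicit in them.

Both of our tools are known. Indexing resources by pairs of sets of agents is the *representative congestion model* of Bilò [7], which leads to an LP of exponential size. Hill, Collins and Brown [8] recently used an LP of the same kind for tolled games. Averaging an LP over its symmetry group is a standard device; see, e.g., [9]. Our contribution is to apply the second tool to the first, which removes both the relaxation and the cyclic construction from the proof.

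Sec. II fixes the model. For completeness, Sec. III treats small errors in a single game. Sec. IV contains the new proof and does not use Sec. III. Sec. V bounds the size of worst-case games.

## II. Preliminaries

Fix $n\ge1$ and basis functions $b_1,\dots,b_m:[n]\to\mathbb R_{\ge0}$, not all identically zero. A linear local toll mechanism $T$ is specified by arbitrary functions $\tau_j=T(b_j):[n]\to\mathbb R$. We set $b_j=\tau_j=0$ at the arguments $0$ and $n+1$. These values only ever appear multiplied by zero.

A game $G(\gamma)$ has a finite resource set $E$, a non-empty action set $\mathcal A_i\subseteq 2^E$ for each agent $i\in[n]$, and coefficients $\gamma_{e,j}\ge0$. Games with fewer agents are included by adding agents whose only action is $\emptyset$. The tolls $T(\tilde\gamma)$ are computed from estimates $\tilde\gamma_{e,j}\geq 0$. For an allocation $a\in\mathcal A=\prod_i\mathcal A_i$, let $|a|_e$ be the number of agents using $e$. The system cost and the cost to agent $i$ are

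$$
\mathcal L(a)=\sum_{e\in E}\sum_{j}\gamma_{e,j}\,|a|_e\,b_j(|a|_e),\qquad
J_i(a)=\sum_{e\in a_i}\sum_j\big[\gamma_{e,j}\,b_j(|a|_e)+\tilde\gamma_{e,j}\,\tau_j(|a|_e)\big].
$$

**Definition 1.** An allocation $a$ is a *pure Nash equilibrium* if $J_i(a)\le J_i(a_i',a_{-i})$ for all $i\in[n]$ and $a'_i\in\mathcal A_i$.

The set $\mathcal A^{NE}(G(\gamma),T(\tilde\gamma))$ of equilibria is non-empty [10]. The price of anarchy is

$$
\mathrm{PoA}(G(\gamma),T(\tilde\gamma))=\frac{\max_{a\in\mathcal A^{NE}(G(\gamma),T(\tilde\gamma))}\mathcal L(a)}{\min_{a'\in\mathcal A}\mathcal L(a')},
$$

with the conventions $0/0=1$ and $c/0=\infty$ for $c>0$.

For $\delta\ge0$, we call a tolled game *$\delta$-admissible* if every pair $(\gamma_{e,j},\tilde\gamma_{e,j})$ lies in

$$
K=\{(g,\hat g)\in\mathbb R_{\ge0}^2:\ (1-\delta)g\le\hat g\le(1+\delta)g\}.
$$

The set $K$ is a polyhedral cone. In particular, it is closed under sums and non-negative multiples.

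## III. Sensitivity of the Equilibrium Set to Toll Parameters

The following is [1, Prop. 1 and Cors. 1–3]. The argument is that of [1], with the radius made explicit.

**Proposition 1.** *For each game $G(\gamma)$ there is $\epsilon>0$ such that $\|\tilde\gamma-\gamma\|_\infty\le\epsilon$ implies*

$$\mathcal A^{NE}(G(\gamma),T(\tilde\gamma))\subseteq\mathcal A^{NE}(G(\gamma),T(\gamma)),$$

*and hence $\mathrm{PoA}(G(\gamma),T(\tilde\gamma))\le\mathrm{PoA}(G(\gamma),T(\gamma))$. The same conclusions hold for all sufficiently small relative errors.*

*Proof.* Under $T(\gamma)$, let $\eta$ be the least positive value among the finitely many gains $J_i(a)-J_i(a_i',a_{-i})$, or $\eta=1$ if none is positive. Put $M=|E|\sum_j\max_k|\tau_j(k)|$ and choose $\epsilon>0$ with $\epsilon M<\eta$. Resources in $a_i\cap a_i'$ cancel from a gain, so passing to $T(\tilde\gamma)$ changes it by at most $\epsilon M$. Every profitable deviation therefore stays profitable. Finally, a relative error $\delta$ gives $\|\tilde\gamma-\gamma\|_\infty\le\delta\|\gamma\|_\infty$. ∎

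## IV. LP for Robust PoA via Symmetry

We now turn to the worst case over all games. Let

$$\mathcal I=\{(x,y,z,j)\in\mathbb Z_{\ge0}^3\times[m]:\ 1\le x+y+z\le n\}.$$

As in the proof in [1], the worst case ranges over both the game and the estimates.

**Proposition 2** (Chiu and Ferguson [1, Prop. 2]). *For every $\delta\ge0$, the supremum of $\mathrm{PoA}(G(\gamma),T(\tilde\gamma))$ over all $\delta$-admissible games is attained and equals $1/p^\star(\delta)$, where $p^\star(\delta)$ is the value of*

$$
\begin{aligned}
\min_{\theta,\hat\theta\in\mathbb R_{\ge0}^{\mathcal I}}\quad&\sum_{\mathcal I}(x+z)\,b_j(x+z)\,\theta\\
\text{s.t.}\quad&\sum_{\mathcal I}(x+y)\,b_j(x+y)\,\theta=1,\\
&\sum_{\mathcal I}\Big(\big[y\,b_j(x+y)-z\,b_j(x+y+1)\big]\theta+\big[y\,\tau_j(x+y)-z\,\tau_j(x+y+1)\big]\hat\theta\Big)\le0,\\
&(1-\delta)\theta\le\hat\theta\le(1+\delta)\theta .
\end{aligned}\tag{1}
$$

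*Inside the sums, $\theta$ and $\hat\theta$ are evaluated at $(x,y,z,j)$.*

*Proof.* A *pattern* is a triple $\omega=(S,S',j)$, where $S,S'\subseteq[n]$ are not both empty and $j\in[m]$. A *weighting* $w$ assigns a pair $(g_\omega,\hat g_\omega)\in K$ to each pattern. Write $f_\omega=g_\omega b_j+\hat g_\omega\tau_j$, and define the linear forms

$$
C(w)=\sum_\omega|S|\,b_j(|S|)\,g_\omega,\qquad C'(w)=\sum_\omega|S'|\,b_j(|S'|)\,g_\omega,
$$

$$
D_i(w)=\sum_{\omega:\ i\in S\setminus S'}f_\omega(|S|)\;-\sum_{\omega:\ i\in S'\setminus S}f_\omega(|S|+1).
$$

Consider the LP over weightings

$$
q=\min\{\,C'(w):\ C(w)=1,\ \ D_i(w)\le0\text{ for all }i\in[n]\,\}.\tag{2}
$$

A suitable weight on one pattern $(S,S,j)$ with $b_j(|S|)>0$ is feasible and has objective $1$. Since $C'\ge0$, the minimum exists and $0\le q\le1$.

*Step 1: The worst-case PoA is $1/q$.* Take a $\delta$-admissible game and two allocations $a,a'$. For each resource $e$ used in either allocation and each $j$, add $(\gamma_{e,j},\tilde\gamma_{e,j})$ to the weight of the pattern $(\{i:e\in a_i\},\{i:e\in a_i'\},j)$, starting from zero. The resulting weighting satisfies

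$$
C(w)=\mathcal L(a),\qquad C'(w)=\mathcal L(a'),\qquad D_i(w)=J_i(a)-J_i(a_i',a_{-i}).\tag{3}
$$

The last identity holds because a deviating agent stops paying for the resources she leaves, at load $|S|$, and starts paying for those she joins, at load $|S|+1$.

Let $a$ be a worst equilibrium and $a'$ an optimum. If $\mathcal L(a)=0$, the PoA is $1\le1/q$. Otherwise $w/\mathcal L(a)$ is feasible in (2), so $\mathcal L(a')/\mathcal L(a)\ge q$ and the PoA is again at most $1/q$.

Conversely, every weighting arises in this way. Take the patterns themselves as resources. Give $\omega=(S,S',j)$ the coefficients $(g_\omega,\hat g_\omega)$ at index $j$ and $(0,0)$ elsewhere, and let agent $i$ choose between $a_i=\{\omega:i\in S\}$ and $a_i'=\{\omega:i\in S'\}$. For an optimal $w$, (3) says that $a$ is an equilibrium of cost $1$ and that $a'$ has cost $q$. This game has PoA at least $1/q$.

*Step 2: Up to symmetry, (2) is (1).* A permutation $\pi$ of the agents acts on weightings by moving the weight of $(S,S',j)$ to $(\pi S,\pi S',j)$. This preserves $C$ and $C'$, and $D_{\pi(i)}(\pi w)=D_i(w)$. The average of the $n!$ images of a feasible weighting is therefore feasible and has the same objective. So we may restrict (2) to invariant weightings. For these, $D_1=\dots=D_n$, and the $n$ inequalities in (2) are *equivalent* to $\sum_iD_i\le0$.

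Two patterns lie in the same orbit exactly when they have the same $j$ and the same numbers

$$x=|S\cap S'|,\qquad y=|S\setminus S'|,\qquad z=|S'\setminus S|.$$

Thus the orbits are indexed by $\mathcal I$. An invariant weighting is constant on each orbit, so it is determined by its orbit totals $(\theta,\hat\theta)(x,y,z,j)$, which are arbitrary elements of $K$. Since $|S|=x+y$, $|S'|=x+z$, and

$$
\sum_iD_i(w)=\sum_\omega\big[y\,f_\omega(x+y)-z\,f_\omega(x+y+1)\big],
$$

the forms $C'$, $C$ and $\sum_iD_i$ are, in order, the three sums in (1). Hence $q=p^\star(\delta)$. ∎

The only game in this proof is the one that reads a weighting as a list of resources. Its loads are $|S|$ and $|S'|$ by definition, and its equilibrium conditions are the constraints of (2). There is no cyclic assignment to design or count, and no use of duality or smoothness.

The proof allows $p^\star(\delta)=0$ and tolls of either sign, and it does not need the monotonicity of the $b_j$ assumed in [1]. The requirement $\tilde\gamma\ge0$ matters only when $\delta>1$, where it corresponds to the constraint $\hat\theta\ge0$ in (1). If negative estimates are allowed, the same proof applies after deleting the sign condition on $\hat g$ from $K$ and on $\hat\theta$ from (1).

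## V. Size of Worst-Case Games

In the error-free setting, [4] gives worst-case games with at most $2n$ resources. Because (2) retains each agent's own constraint, we obtain a smaller game by choosing a basic solution instead of a symmetric one.

**Corollary 1.** *For every $\delta\ge0$, the value $1/p^\star(\delta)$ is attained by a $\delta$-admissible game with at most $n+1$ resources and at most two actions per agent. Each resource uses a single basis function, and its estimate is either $1+\delta$ or $\max\{0,1-\delta\}$ times its true coefficient.*

*Proof.* The cone $K$ is generated by $k^+=(1,1+\delta)$ and $k^-=(1,\max\{0,1-\delta\})$. Substitute $(g_\omega,\hat g_\omega)=u_\omega^+k^++u_\omega^-k^-$ with $u_\omega^\pm\ge0$ in (2), and add $n$ slack variables. This gives an LP in non-negative variables with $n+1$ equations.

An LP in non-negative variables with $r$ equations and a finite optimum has an optimal solution with at most $r$ non-zero entries [11]. Take such a solution. Build the game of Step 1 with one resource for each non-zero $u^\pm_\omega$, having pattern $\omega$ and coefficients $u^\pm_\omega k^\pm$. By (3) its PoA is at least $1/q$, and Proposition 2 gives equality. ∎

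**Proposition 3.** *Let $n\ge2$, $m=1$, $\delta=0$, $b_1(k)=k$, and $\tau_1(k)=n^2/k-k\ge0$. Then the worst-case PoA is $n^2$, and every game attaining it has at least $n+1$ resources.*

*Proof.* Write $\gamma_e=\gamma_{e,1}$ and discard resources with $\gamma_e=0$. At load $k$, each user of $e$ pays $\gamma_en^2/k$. Let $a$ be a worst equilibrium, $U$ the set of resources it uses, and $a'$ an optimum. Then

$$
\mathcal L(a)\le n^2\sum_{e\in U}\gamma_e=\sum_iJ_i(a)\le\sum_iJ_i(a_i',a_{-i})\le n^2\sum_e\gamma_e|a'|_e\le n^2\mathcal L(a').\tag{4}
$$

So the PoA is at most $n^2$. For equality, let each agent choose between a common resource with coefficient $n$ and a private resource with coefficient $1$. Everyone using the common resource is an equilibrium of cost $n^3$, while the private resources cost $n$ in total.

In any game with PoA equal to $n^2$, we have $\mathcal L(a)>0$ and equality throughout (4). Equality in the first inequality means that all $n$ agents use every resource of $U\ne\emptyset$. Hence $J_i(a)>0$ for each $i$, and the equilibrium condition forces $a_i'\neq\emptyset$. Equality in the third inequality means that agent $i$ is alone on $a_i'$ after deviating, so $a_i'\cap U=\emptyset$. Equality in the last means that the sets $a_i'$ are pairwise disjoint. Thus $U,a_1',\dots,a_n'$ are $n+1$ disjoint non-empty sets of resources. ∎

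## VI. Conclusion and Future Work

The LP of Chiu and Ferguson is the symmetry reduction of a program that restates the definition of the PoA. Invariant solutions of that program give their formula, and basic solutions give worst-case games with at most $n+1$ resources. The argument treats the estimation errors on different resources as independent of one another. A natural next step is to study errors that share a budget across resources, where the cone $K$ no longer describes the admissible games.
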